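# Tokenization Multiplicity Gives LLMs Memory Beyond Their Context Window and Need Not Cause Price Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM can spell one string with many token sequences. Recent work treats this as an error, because it makes pay-per-token prices arbitrary, and removes it through canonical generation. We show that the choice of tokenization is a form of memory, and we determine how much memory it provides. A context window of $(2+o(1))\log k/C$ tokens is necessary and sufficient to generate every $k$-state hidden Markov source, where $C$ is a capacity of the vocabulary on the text at hand. For sources with deterministic state updates, the constant drops from 2 to 1. We also characterize, for every vocabulary, the string distributions that finite-window models can generate. We then show that price variation can be removed without any change in the distribution of output strings. This costs a constant factor in the window, and the resulting price is within a factor $1+\delta$ of the cheapest tokenization. In contrast, removing multiplicity itself can require exponentially more memory.

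## 1 Introduction

Suppose that you serve an LLM and charge per token. A customer complains that two identical answers came with different bills. You find that the model spelled one word with different tokens, so you allow only one tokenization per string. The complaints stop, but the answers are no longer distributed as before. Did you only remove noise, or did you take something away from the model?

Chatzi et al. (2025) showed that such price variation occurs in deployed LLMs. They proposed *canonical generation*, which restricts a model to the token sequences that its tokenizer produces, as did Vieira et al. (2025) independently. Both works prove that this restriction can only improve the fit to the training distribution over token sequences.

Users, however, care about strings. Chatzi et al. point out that their guarantee does not extend to strings, observe a small loss in performance, and ask whether global strategies can do better. One could instead bill per character, or bill the re-encoded output. But then the bill no longer equals the number of generated tokens, and the variation moves to the provider's margin.

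In this work, we determine what the choice of tokenization contributes to a model, and whether it can be kept without price variation.

1. **Tokenization is memory.** A model with a finite window can record information in its tokenization and renew the record indefinitely. We find the exact asymptotic exchange rate between window length and memory (Theorem 1). We also characterize the string distributions that finite-window models can generate (Theorem 2).
2. **Price variation can be removed losslessly.** Every model with window $W$ has a counterpart with window $O(W)$ and exactly the same string distribution, whose token count depends only on the output string. This count is at most $1+\delta$ times the canonical one (Theorem 3).
3. **Multiplicity cannot be removed as cheaply.** For some models with window $W$, any approximation with $2^{o(W)}$ bits of memory must have multiplicity (Theorem 4). This covers local masking, global conditioning and retraining alike.

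**Further related work.** Geh et al. (2024) found empirical evidence that non-canonical tokenizations carry signal, and Artola Velasco et al. (2025) proposed pay-per-character pricing. Fesharaki et al. (2026) study how a fixed tokenizer extends the effective context by covering more characters. In contrast, our models retain information from arbitrarily far outside the characters in their window. Nowak et al. (2024) show that chain-of-thought symbols, later erased, add expressive power. Our models emit no extra characters.

The closest mathematical precedent is the extension of Medvedev's theorem by Crespi Reghizzi and San Pietro (2011). They show that one hidden bit per letter makes any $k$-state regular language locally testable with width $O(\log k)$, and they ask whether their width can be improved. A related idea appears in the single-feedback circuits of Friedman (1966).

Our upper bound for general sources adapts the self-synchronizing state code of Crespi Reghizzi and San Pietro to probabilities and to a channel that depends on the text. The capacity formula, the matching lower bounds and the code that halves the window for deterministic sources are, to our knowledge, new. The last of these uses a peeling argument from work on conditional descriptions (Muchnik, 2002; Bauwens and Zimand, 2023).

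Theorem 4 is related to separations between deterministic and general probabilistic circuits (Leland and Choi, 2025). Here, the hard distribution comes from a finite-window model, and the bound also applies to models that keep some multiplicity. Its proof uses a sampling idea of Babai et al. (1986).

## 2 Preliminaries

In this section, we define the vocabularies, models and sources that we study. Logarithms are in base 2.

**Vocabularies and tokenizations.** Let $\Sigma$ be a finite set of at least two characters. A vocabulary $V$ is a finite set of nonempty strings, called tokens, that contains every character and has maximum token length $L\ge2$. One-character tokens are *singles*, and the others are *long*.

The decoder $\mathrm{dec}$ concatenates tokens, and $s$ is a tokenization of $\sigma$ if $\mathrm{dec}(s)=\sigma$. We write $\mathrm{opt}(\sigma)$ for the length of a shortest tokenization, which is at most the canonical length under any tokenizer with vocabulary $V$. A string is *rigid* if it contains no long token as a substring.

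**Models.** We fix the prompt. A model $d$ assigns to each token sequence $s$ a distribution $d_s$ on $V\cup\{\mathrm{EOS}\}$, and halts with probability one. We write $d(s)$ for the probability of output $s$, and $d_{\mathrm{dec}}$ for the distribution of the output string.

The model has *window* $W\ge1$ if $d_s$ depends only on the last $W$ tokens of $s$. Whenever we refer to the last few items of a sequence and fewer exist, we mean all of them.

The model has $b$ *bits of memory* if the conditional law of the continuation takes at most $2^b$ values over all prefixes of positive probability. This holds for any implementation with a $b$-bit state that is updated deterministically from the generated tokens. A window $W$ gives at most $W\log(|V|+1)$ bits.

**Price variation and multiplicity.** A model is *fixed-price* if any two possible outputs with the same string have the same number of tokens. Its *multiplicity* is $\mathrm{mult}(d)=P(S\ne S')$, where $S\sim d$ and $S'$ is a fresh draw conditioned on $\mathrm{dec}(S')=\mathrm{dec}(S)$. Canonical generation has multiplicity zero.

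**Sources.** A *$k$-state source* is a hidden Markov model with $k$ states. At each step, it either stops, or emits a character and moves to a new state, with probabilities that depend on the current state. It stops with probability one, and we identify it with its distribution over strings.

A source is *deterministic* if its initial state is fixed and the next state is a function of the current state and the emitted character. For example, a character-level recurrent model with $\log k$ bits of state is a deterministic $k$-state source.

## 3 How Much Can an LLM Remember through Its Tokenization?

Suppose that a model must announce a coin flip, repeat a word many times, and then announce the same flip again. A character-level model forgets the flip once it leaves the window. A token-level model can spell the word in one way for heads and in another for tails, and keep copying its last spelling. Deployed models do copy spellings: Chatzi et al. report that a non-canonical tokenization of a word persisted through all its later occurrences in 88% of the cases they examined.

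The amount that can be stored in this way depends on the text. A *lexicon* is a finite set $\Lambda$ of nonempty strings such that $\Lambda^*$ contains two distinct strings of equal length. A source is *over* $\Lambda$ if its outputs lie in $\Lambda^*$, and a *fragment* is a substring of a string in $\Lambda^*$. Taking $\Lambda=\Sigma$ allows all texts.

In analogy with Shannon's (1948) capacity for symbols of unequal duration, define

$$
Z_\gamma(x)=\sum_{s:\,\mathrm{dec}(s)=x}2^{-\gamma|s|},
$$

$$
C=\sup\{\gamma>0:\ \text{for some }\ell,\text{ all fragments }x\text{ of length }\ell\text{ have }Z_\gamma(x)\ge2\},
$$

with $\sup\emptyset=0$. Three facts help to interpret $C$.

- $C>0$ exactly when rigid fragments have bounded length. Indeed, a rigid fragment has $Z_\gamma\le1$. If no fragment of length $R$ is rigid, then each fragment of length $2R$ has at least four tokenizations, so $C\ge1/(2R)$.
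- $C\le\log L$, since $Z_{\log L}\le1$ by induction on the length.
- If every word of $\Lambda$ is a merged BPE token, then $C\ge\log\frac{1+\sqrt5}{2}>0.69$. This is because each word has $Z_\gamma\ge2^{-\gamma}+2^{-2\gamma}$, and $Z_\gamma(xy)\ge Z_\gamma(x)Z_\gamma(y)$.

Our main result, proved in Appendix B, shows that $C$ is the exchange rate between context and memory.

**Theorem 1.** *Fix $V$ and $\Lambda$ with $C>0$. Consider either deterministic sources, with $\theta=1$, or general sources, with $\theta=2$. For every $\varepsilon\in(0,1)$ and all sufficiently large $k$:*

*(i) Every $k$-state source over $\Lambda$ is exactly the string distribution of a fixed-price model with window at most $(1+\varepsilon)\,\theta\log k/C$.*

*(ii) Some $k$-state source $p$ over $\Lambda$ satisfies $\mathrm{TV}(p,d_{\mathrm{dec}})\ge1-\varepsilon$ for every model $d$ with window at most $(1-\varepsilon)\,\theta\log k/C$.*

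In words, a window of $W$ tokens can replace about $CW$ bits of recurrent state, or $CW/2$ bits of hidden random state, on outputs of any length. Just below the threshold, even a crude approximation can fail. Moreover, price variation does not move the threshold, since (i) avoids it and (ii) allows it.

When $C=0$, long rigid strings erase the record. The next theorem, proved in Appendix C.2, shows that this is the only obstruction.

**Theorem 2.** *For any vocabulary, a distribution $p$ over strings is the string distribution of a finite-window model if and only if:*

*(a) $p$ is a source with finitely many states; and*

*(b) there is an $R$ such that, for every rigid string $u$ of length $R$, the law of the continuation after a positive-probability prefix $xu$ does not depend on $x$.*

## 4 Avoiding Price Variation through Fixed-Price Generation

We first show that any finite-window model can be made fixed-price without changing its strings. We then show that the same cannot be done with canonical generation at a comparable cost.

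### 4.1 Every Finite-Window Model Has a Lossless Fixed-Price Version

The following theorem, proved in Appendix C.1, makes no assumption on the vocabulary or the text.

**Theorem 3.** *For every $\delta\in(0,1]$, there is a constant $c$, depending only on $\delta$ and $L$, with the following property. For every model $d$ with window $W$, there is a fixed-price model $d'$ over the same vocabulary, with window at most $cW$, such that*

$$
d'_{\mathrm{dec}}=d_{\mathrm{dec}}\qquad\text{and}\qquad |s|\le(1+\delta)\,\mathrm{opt}(\mathrm{dec}(s))\ \text{ whenever }d'(s)>0 .
$$

Two users who receive the same string therefore pay the same price, and that price counts exactly the generated tokens. Every measure of quality that depends on the output string is unchanged.

The new model mostly writes a shortest tokenization. At intervals, it records $W$ tokens of the original model by choosing among tokenizations of equal length. The difficulty is that some texts offer very few such choices. On those texts, however, the original model also had few choices, so less needs to be recorded.

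### 4.2 The Cost of Canonical Generation

**Theorem 4.** *For every vocabulary and every $\varepsilon>0$, there is a $c>0$ such that the following holds for all large $W$. There is a fixed-price model $d$ with window $W$ such that every model $d'$ with at most $2^{cW}$ bits of memory satisfies*

$$
\mathrm{TV}(d_{\mathrm{dec}},d'_{\mathrm{dec}})+\mathrm{mult}(d')\ge1-\varepsilon .
$$

The proof is in Appendix D. The model $d$ has $O(W)$ bits of memory, whereas a canonical model needs $2^{\Omega(W)}$ bits to approximate it. This holds for any architecture and any choice of canonical encoder.

In particular, the token-level guarantee for canonical generation has no string-level analogue. Take $d_{\mathrm{dec}}$ as the true distribution, and mix each $d_s$ with a small amount of the uniform distribution. The outputs in our construction have bounded length, so the string-level KL divergence of this model can be made arbitrarily small.

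For BPE without pretokenization, canonicity is a condition on adjacent tokens (Vieira et al., 2025). Hence both local masking and global conditioning return a model with window $W$ and multiplicity zero. By Theorem 4 and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, both raise the divergence to at least $\ln(1/(2\varepsilon))$ nats.

## 5 Discussion and Future Work

In this section, we discuss the scope of our results and the questions they leave open.

**Models and training.** Our theorems concern what models can represent. They do not bound the size of a neural network that computes the next-token probabilities, and they do not show that deployed LLMs use their tokenization as memory. The model in Theorem 3 is the law of an efficiently computable re-tokenization of samples from $d$. It is therefore the target of ordinary next-token training on those samples, and it would be interesting to test how well it can be learned.

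**Texts and constants.** The capacity $C$ is a worst case over texts, and we have not optimized the constant in Theorem 3. A capacity for typical text and the sharp trade-off between window and price remain open.

## 6 Conclusions

We have shown that the choice of tokenization gives a finite-window LLM lasting memory, and we have determined its asymptotic amount exactly. Price variation can be removed, with no change in the output strings, at the cost of a constant factor in the window. Removing tokenization multiplicity altogether can cost exponentially more memory.

## A From Blocks to Context Windows

All our constructions describe the output as a sequence of nonempty *complete blocks*, followed by a *final block* that ends in EOS.

**Lemma 5.** *Suppose that a random output of this form satisfies:*

*(A1) every block has at most $n$ tokens, not counting EOS;*

*(A2) whether a complete block ends at a given token boundary is a function of the last $g$ tokens;*

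*(A3) the law of each block, given all earlier blocks, is a function of the last $r$ blocks and the last $g$ tokens before it.*

*Then the output is generated by a model with window $(r+1)n+g$.*

*Proof.* By (A2), a prefix of positive probability determines its complete blocks and the part of the current block written so far. The next-token distribution is obtained by conditioning the law of the current block on that part.

By (A1), that part and the preceding $r$ blocks occupy at most $(r+1)n$ tokens. A further $g$ tokens suffice to recognize all their boundaries. By (A3), the window therefore determines the next-token distribution. On windows that never occur, define it arbitrarily. ∎

## B Proof of Theorem 1

### B.1 Writing messages at a fixed price

**Lemma 6.** *Fix $0<\gamma<C$. There is a constant $g$ such that, for every integer $Q\ge1$, texts in $\Lambda^*$ can be cut into blocks with the following properties.*

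- *Each cut is decided by the characters read since the previous cut.*
- *Each complete block has $Q$ designated tokenizations of equal length, and the final block has one. They depend only on the text of the block.*
- *For any choice among them, (A1) and (A2) hold, with $n=(1+o(1))\log Q/\gamma$ as $Q\to\infty$.*

*Proof.* Choose $\ell$ such that $Z_\gamma\ge2$ on fragments of length $\ell$. No such fragment is rigid. Let $n_0\ge1$ be the least integer with $2^{\gamma n_0}\ge Qn_0\ell$, so that $n_0=(1+o(1))\log Q/\gamma$.

*Body.* From the start of a block, read the text in *chunks* of $\ell$ characters. Call a tokenization of consecutive chunks *proper* if it cuts between chunks and uses a long token in each chunk. The body ends at the first chunk at which the chunks read so far have $Q$ proper tokenizations of a common length less than $n_0+\ell$. Designate $Q$ such tokenizations.

We claim that, if every proper tokenization of the first $j$ chunks has at least $n_0$ tokens, then the body ends within these chunks.

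To see this, note that the proper tokenizations $s$ of one chunk have total weight $\sum_s2^{-\gamma|s|}\ge1$, since only the all-singles tokenization is excluded. Tokenize the chunks independently, with probabilities proportional to these weights. Stop at the first chunk $i$ at which the total number $a$ of tokens is at least $n_0$. Then $i\le\min(j,n_0)$ and $n_0\le a<n_0+\ell$.

Each outcome has probability at most $2^{-\gamma n_0}$, so there are at least $2^{\gamma n_0}$ outcomes. There are at most $n_0\ell$ pairs $(i,a)$, so $Q$ outcomes share a pair. This proves the claim.

*Tail.* After the body, read $2\ell$ characters, and then the shortest non-rigid string that follows them. This string has at most $\ell$ characters and ends in a long token. Write the tail as singles followed by one such token, chosen by a fixed rule. This completes the block.

*Final block.* If the text ends during the tail, use the first designated tokenization of the body, followed by singles. If it ends before the body is complete, the claim gives a proper tokenization of the whole chunks with fewer than $n_0$ tokens. Follow it by singles.

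Thus (A1) holds with $n=n_0+4\ell$. Every chunk contains a long token, and every complete block ends in one. Hence the pattern "$2\ell$ singles, then a long token" occurs exactly at the ends of complete blocks. This gives (A2) with $g=2\ell+1$. ∎

We say that a complete block *carries a message* in $[Q]=\{1,\dots,Q\}$. The total number of tokens does not depend on the messages, so the resulting models are fixed-price.

### B.2 Upper bound for general sources

Run the source, and apply Lemma 6 with $Q=k$. Let each complete block carry the hidden state at its start.

The cuts are stopping times. Thus, given all earlier blocks, the law of the current state is obtained by starting from the state carried by the last block and conditioning on that block's text. This gives (A3) with $r=1$. Lemma 5 yields a window of $(2+o(1))\log k/\gamma$, and it remains to take $\gamma$ close to $C$.

### B.3 Upper bound for deterministic sources

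The preceding construction holds two states in the window. To avoid this, we let each of $r$ shorter blocks carry a hash of the current state. The hashes must jointly identify the state without error, however the text permutes the states in between.

**Lemma 7.** *Let $r\ge1$, $1\le B\le k$ and $D=\lceil\log(k+1)\rceil+2^{10r}$. There are maps $h_1,\dots,h_D:[k]\to[B]$ and sets $F(U,u,b)\subseteq U$, for all $U\subseteq[k]$, $u\in[D]$ and $b\in[B]$, such that:*

1. *$|F(U,u,b)|\le D^2\lceil|U|/B\rceil$;*
2. *for each $i\in U$, fewer than $D/r$ values of $u$ have $i\notin F(U,u,h_u(i))$.*

*Proof.* Choose the maps independently and uniformly. For $i\in U$, call $(i,u)$ *crowded in $U$* if more than $D\lceil|U|/B\rceil$ elements of $U$ take the value $h_u(i)$ under $h_u$. We show that, with positive probability, every nonempty $U$ has fewer than $|U|D/(2r)$ crowded pairs.

Let $|U|=s$. For each $u$, the crowded values form a set $H_u\subseteq[B]$ of size at most $\min(s,B)/D$. There are at most $k^s(B+1)^s\le2^{2sD}$ choices of $U$ and of such sets $H_1,\dots,H_D$.

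For a fixed choice, the $sD$ events $h_u(i)\in H_u$ are independent, and each has probability at most $1/D$. At least $sD/(2r)$ of them occur with probability at most $2^{sD}D^{-sD/(2r)}\le2^{-4sD}$. Since $\sum_{s\ge1}2^{-2sD}<1$, suitable maps exist. Fix them.

Given $U$, set $U_0=U$. Let $U_{a+1}$ consist of the elements of $U_a$ that belong to at least $D/r$ pairs crowded in $U_a$. Each step at least halves the size, so at most $D$ of these sets are nonempty.

Put $i\in U$ into $F(U,u,b)$ if $h_u(i)=b$ and $(i,u)$ is not crowded in the last $U_a$ that contains $i$. Property 2 holds by construction. Each $U_a$ contributes at most $D\lceil|U|/B\rceil$ elements, which gives property 1. ∎

Fix $r$ and set $B=\lceil k^{1/r}\rceil$. Extend the transition function of the source arbitrarily to all pairs of a state and a character. The text of the $j$-th complete block then induces a map $\phi_j:[k]\to[k]$, and the state after that block is $i_j=\phi_j(i_{j-1})$.

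We maintain lists $U_j^0,\dots,U_j^r$, each containing $i_j$. Set $U_j^0=[k]$ for all $j$, and $U_0^a=\{i_0\}$ for $1\le a\le r$. For $j\ge1$, set

$$
U_j^a=F\big(\phi_j(U_{j-1}^{a-1}),\,u_j,\,b_j\big)\quad(1\le a\le r),\qquad b_j=h_{u_j}(i_j).
$$

Here $u_j$ is the least value for which all $r$ lists contain $i_j$. It exists because each list excludes fewer than $D/r$ values. By property 1 and induction, $|U_j^a|\le D^{2a}B^{r-a}$.

Let block $j$ carry $u_j$, $b_j$ and the rank of $i_j$ in $U_j^r$. This requires

$$
Q=D^{2r+1}B=k^{1/r+o(1)}
$$

messages. By the recursion, $U_j^a$ is a function of the texts and messages of the last $a$ blocks. The last $r$ blocks therefore determine all current lists and, through the rank, the state $i_j$. These in turn determine the law of the next block, which is (A3).

Lemma 5 yields a window of $(1+1/r+o(1))\log k/\gamma$. Taking $r$ large and $\gamma$ close to $C$ completes the proof of (i).

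### B.4 Lower bounds

Let $W=\lfloor(1-\varepsilon)\theta\log k/C\rfloor$. A model with a smaller window also has window $W$. Choose $C<\gamma_0<\gamma<C/(1-\varepsilon)$. Implicit constants below do not depend on $k$.

**A filler with few tokenizations.** With $A=L^22^{\gamma L}$, we have

$$
Z_\gamma(xx')\le A\,Z_\gamma(x)Z_\gamma(x').\tag{1}
$$

Indeed, break the token that crosses from $x$ to $x'$, if there is one, into singles. This adds fewer than $L$ tokens, and each result has at most $L^2$ preimages.

Since $\gamma_0>C$, for each $\ell$ some fragment $x$ of length $\ell$ has $Z_{\gamma_0}(x)<2$. Its tokenizations have at least $\ell/L$ tokens, so $Z_\gamma(x)\le2^{1-(\gamma-\gamma_0)\ell/L}$. Take $\ell$ large and complete the first and last words of $x$. By (1), we obtain a nonempty $y\in\Lambda^*$ with $Z_\gamma(y)\le1/A$. Hence $Z_\gamma(y^j)\le1$ for all $j\ge0$.

**The sources.** Let $w_0\ne w_1$ be strings of equal length in $\Lambda^*$, and let $J=WL$. For $b\in\{0,1\}^h$, with $h$ even, define

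$$
\sigma_b=y^Jw_{b_1}\,y^Jw_{b_2}\cdots y^Jw_{b_h}.
$$

These texts are distinct and have a common length $N=O(hW)$.

Every distribution on them is a deterministic source with at most $2^h(N+1)$ states, namely the prefixes. It is also a general source with at most $2^{h/2+1}(N+1)$ states. That source stores the prefix during the first half, then samples the entire second half and stores only what remains to be emitted. In either case, $k$ states allow

$$
h=\theta\log k-O(\log\log k).
$$

**Few windows are relevant.** Call a sequence of at most $W$ tokens *relevant* if it spells a substring of some $\sigma_b$. Such a substring has at most $WL$ characters, so it lies in $y^Jw_0y^J$ or $y^Jw_1y^J$. There are therefore $O(W^2)$ such substrings.

Each is a concatenation of at most two powers of $y$ and three strings of bounded length. By (1), it has $Z_\gamma=O(1)$, and hence $O(2^{\gamma W})$ tokenizations with at most $W$ tokens. The number of relevant sequences is thus

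$$
P=O(W^22^{\gamma W})\le2^{(1-\eta)h}
$$

for a constant $\eta>0$ and all large $k$.

**Counting.** Let $v=|V|+1$. Given a model $d$ with window $W$, round its next-token probabilities at relevant windows up to multiples of $1/((N+1)v)$. Replace those at other windows by zero.

Let $q(\sigma_b)$ be the total weight of the tokenizations of $\sigma_b$ under the rounded values. Then $q(\sigma_b)\ge d_{\mathrm{dec}}(\sigma_b)$. Each rounded distribution has mass at most $1+1/(N+1)$, and each tokenization takes at most $N+1$ steps, so $\sum_bq(\sigma_b)\le e$. As $d$ varies, at most $2^{O(P\log h)}$ functions $q$ arise.

Draw $H=\lceil2^h/h\rceil$ texts $\sigma^{(1)},\dots,\sigma^{(H)}$ independently and uniformly from the $\sigma_b$, and let $p$ be their empirical distribution. Then

$$
1-\mathrm{TV}(p,d_{\mathrm{dec}})=\sum_\sigma\min\{p(\sigma),d_{\mathrm{dec}}(\sigma)\}\le\sum_{j=1}^H\min\{1/H,\,q(\sigma^{(j)})\}.
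$$

For fixed $q$, the right side has mean at most $eH/2^h\le3/h$. By Hoeffding's inequality, it exceeds $4/h$ with probability at most $e^{-2H/h^2}$. Since $P\log h=o(H/h^2)$, some draw keeps it at most $4/h$ for every $q$. This proves (ii). ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 3

Set

$$
R=(W+2)L+\lceil2L^2/\delta\rceil,\qquad G=2LR,
$$

$$
\ell_{\rm code}=3L^3R,\qquad \ell_{\rm pay}=\lceil2L(\ell_{\rm code}+2L)/\delta\rceil .
$$

Draw $S\sim d$ and let $\sigma=\mathrm{dec}(S)$. We construct another tokenization $S'$ of $\sigma$, and let $d'$ be its law. Then $d'_{\mathrm{dec}}=d_{\mathrm{dec}}$ holds automatically.

**Blocks.** A position in $\sigma$ is a *reset* if it is preceded by $R$ characters that form a rigid string. A *full block* consists of:

1. a *payload* of $\ell_{\rm pay}$ characters;
2. $2L^2$ *cells*, each made of $L$ *pieces* of $R$ characters;
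3. a *tail*, made of $G$ characters and the shortest non-rigid string that follows them.

If a reset occurs after the start of a block and before it is full, the block ends there and is called *short*. If the text ends first, the block is final. Every cut is decided by the text before it, and every reset is a cut.

A full block ends in a long token and has no reset inside it, so it contains no rigid substring of length $R$. In particular, its cells and tail have at most $2L^3R+G+R\le\ell_{\rm code}$ characters.

**Checkpoints.** In a full block, take the first piece with the fewest occurrences of long tokens, and let $\nu\ge1$ be that number. The *checkpoint* of the block consists of the first $W$ tokens of $S$ that start in this piece, together with their position.

These tokens lie inside the piece, since $R\ge(W+1)L$. Given the text of the block, they are determined by their starting offset and by the set of occurrences they use. Hence there are at most $L2^\nu$ possible checkpoints.

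**Writing a checkpoint.** Every piece has at least $\nu$ occurrences of long tokens. Group them by length and by starting position modulo $L$. Occurrences in the same group are disjoint, and some group has at least $h=\lceil\nu/L^2\rceil$ members.

There are only $L-1$ possible lengths, so two of the $L$ pieces in a cell have such groups with the same length. Match $h$ occurrences from one group with $h$ from the other. Write exactly one member of each matched pair as a long token, and write everything else in the cell as singles.

This gives $2^h$ tokenizations of the cell. They have equal length, and each contains a long token. Together, the cells offer $2^{2L^2h}\ge2^{\nu+L^2}\ge L2^\nu$ tokenizations. We use them to encode the checkpoint injectively, by a rule that depends only on the text of the block.

Write payloads, short blocks and the final block with fixed shortest tokenizations. Write each tail as singles followed by one long token, chosen by a fixed rule. This defines $S'$. Its length depends only on $\sigma$, so $d'$ is fixed-price.

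**Conditions (A1) and (A2).** Condition (A1) holds with $n=\ell_{\rm pay}+\ell_{\rm code}$.

A run of singles in a shortest tokenization is rigid, so within a block it has length at most $R$. Each cell has $LR$ characters and contains a long token. Thus, within a block, the pattern "$G$ singles, then a long token" occurs exactly at the end of a full block.

An occurrence of the pattern can cross a block boundary only at a reset, since full blocks end in a long token. Consequently, a complete block ends at a token boundary if and only if one of the following holds:

- the boundary is a reset;
- the pattern ends there and has no reset strictly inside it.

The last $g=G+R+1$ tokens decide both conditions.

**Condition (A3).** Condition on the complete blocks written so far, and let $z$ be their text. We identify a position $e\le|z|$ at which $S$ has a token boundary, together with the $W$ tokens of $S$ before it.

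- If the last block is full, let $e$ be the end of its checkpoint.
- If the last block is short, the last $R$ characters of $z$ are rigid. Let $e=|z|-L$. Any token that meets one of the $W$ characters before $e$ lies within the rigid stretch, because $R\ge W+2L$. These characters are therefore singles in $S$.

Let $z'$ be the part of $z$ after $e$. In both cases, the last block and the last $g$ tokens of $S'$ determine $z'$ and the $W$ tokens before $e$.

All checkpoints written so far end at or before $e$, since each lies at least $G$ characters before the end of its block. The conditioning event is therefore the intersection of two events. The first concerns only the tokens of $S$ up to $e$. The second says that the remaining text begins with $z'$.

Since $d$ has window $W$, the tokens after $e$ are distributed as the continuation of $d$ from the identified $W$ tokens, conditioned on its text beginning with $z'$. The next block is a function of this continuation, of $z'$ and of the last $R$ characters of $z$. This proves (A3) with $r=1$. By Lemma 5, $d'$ has window $2n+g\le cW$.

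**Price.** Start from a shortest tokenization of $\sigma$, and note that $|\sigma|\le L\,\mathrm{opt}(\sigma)$. We break two kinds of tokens into singles.

First, break every token that meets the cells or the tail of a full block. There are at most $|\sigma|/\ell_{\rm pay}$ full blocks, and each adds at most $\ell_{\rm code}+2L$ tokens. The total is at most $\frac\delta2\mathrm{opt}(\sigma)$.

Second, break every token that has a reset $t$ strictly inside it. Such a token starts after position $t-L\ge R-L$. Any earlier long token starts before $t-R$, since otherwise it would lie in the rigid stretch. Hence there are at most $|\sigma|/(R-L)$ such tokens. Each adds fewer than $L$ tokens, for a total of at most $\frac\delta2\mathrm{opt}(\sigma)$.

The result cuts at all block boundaries and payload ends, and it consists of singles on all cells and tails. It has at least as many tokens as $S'$ on every part. Thus $|S'|\le(1+\delta)\,\mathrm{opt}(\sigma)$. ∎

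### C.2 Proof of Theorem 2

Suppose that $p=d_{\mathrm{dec}}$, where $d$ has window $W$. A source can store the last $W$ tokens and the characters of the current token that it has not yet emitted, which gives (a).

Let $R=W+2L$. Inside a rigid string $u$ of length $R$, the middle $W$ characters are singles in every tokenization. The law of what follows a prefix $xu$ is thus obtained by running $d$ from these singles and conditioning on the last $L$ characters of $u$. This gives (b).

Conversely, let $p$ be a $k$-state source that satisfies (b). We may assume $k\ge2$. We may also assume $R\ge L$, since (b) persists when $R$ increases. For each rigid $u$ of length $R$ that can occur, fix a positive-probability prefix $x_uu$, and let $\rho_u$ be the conditional law of the state after it.

Modify the source as follows: at each reset preceded by $u$, redraw the state independently from $\rho_u$. By (b), the source started from $\rho_u$ generates the correct continuation law after every possible prefix that ends in $u$. By induction over the resets, the text still has law $p$.

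Now use the blocks of Appendix C.1, with this $R$, a payload of one character and $\lceil\log k\rceil$ cells. Each cell offers at least two tokenizations, so a full block can carry the state at its start. Conditions (A1) and (A2) hold as before.

After a short block, the state has law $\rho_u$. After a full block, its law is determined by that block's message and text, as in Appendix B.2. Thus (A3) holds with $r=1$, and Lemma 5 completes the proof. ∎

## D Proof of Theorem 4

Fix positive integers $\lambda$ and $D$ with $1/\lambda+3/D+32/\sqrt\lambda<\varepsilon$. Let $M$ be a large power of two, and set

$$
t=8\lambda D^3,\qquad z^*=t+2\lambda,\qquad m=\lambda M,\qquad T=\lfloor m/(4z^*)\rfloor .
$$

Then $T=\Omega(M)$ and $T\le M/8$. For $x,y\in[M]^m$, let $K(x,y)$ be the number of coordinates on which they agree.

### D.1 Agreements do not concentrate on large rectangles

**Lemma 8.** *Let $\mathcal X,\mathcal Y\subseteq[M]^m$ have density at least $2^{-T}$, and let $z\le z^*$. For large $M$, at most a fraction $8/\sqrt\lambda$ of $\mathcal X\times\mathcal Y$ has $K=z$.*

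*Proof.* Draw $x^1,\dots,x^T$ uniformly from $\mathcal X$ and $y$ uniformly from $[M]^m$, all independently. Condition on $x^1,\dots,x^{j-1}$ and on their sets of agreements with $y$, each of size $z$. At most $Tz\le m/4$ coordinates of $y$ have been matched. The coordinates remain independent, and each unmatched coordinate is uniform on the values not yet tried there.

Call a coordinate of $x^j$ *fresh* if its value has not been tried there. The fraction of $[M]^m$ with at least $m/2$ non-fresh coordinates is at most $2^m8^{-m/2}=2^{-m/2}$. Thus $x^j$ is such a vector with probability at most $2^{T-m/2}\le1/\sqrt\lambda$.

Otherwise, at least $m/4$ coordinates are both fresh and unmatched. Each agrees with $y$ with probability in $[1/M,1/2]$. Then $K(x^j,y)$ is a sum of independent Bernoulli variables with variance $v\ge\lambda/8$. Its characteristic function has modulus at most $e^{-2v\xi^2/\pi^2}$ for $|\xi|\le\pi$. By Fourier inversion, each of its values has probability at most $v^{-1/2}\le3/\sqrt\lambda$.

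It follows that $K(x^j,y)=z$ holds for all $j$ with probability at most $(4/\sqrt\lambda)^T$. Let $\psi(y)$ be the fraction of $x\in\mathcal X$ with $K(x,y)=z$. By Jensen's inequality,

$$
\big(\mathbb E_{y\in\mathcal Y}\,\psi(y)\big)^T\le2^T\,\mathbb E_{y\in[M]^m}\,\psi(y)^T\le(8/\sqrt\lambda)^T. \qquad∎
$$

### D.2 The model

Choose a uniform set $I\subseteq[m]$ of size $t$. Then choose $x,y\in[M]^m$ uniformly, subject to $x_I=y_I$. With $\mu=M^{-2m}$, the resulting distribution is

$$
p(x,y)=\mu\,f(K(x,y)),\qquad f(z)=\binom zt M^t\Big/\binom mt .
$$

We use three properties of $p$.

- Under $p$, $K-t$ is binomial with mean and variance at most $\lambda$. Hence $p(K>z^*)\le1/\lambda$.
- On $[t,z^*]$, $f$ lies between positive constants $f_{\min}$ and $f_{\max}$ that do not depend on $M$.
- For $t\le z<z^*$, we have $f(z+1)/f(z)=(z+1)/(z+1-t)>4D^3$.

Let $\tau$ be a long token, let $\mathtt a\ne\mathtt b$ be characters, and take $\Lambda=\{\tau\mathtt a,\tau\mathtt b\}$. Rigid fragments have bounded length, so $C>0$. Write $x$ and then $y$ in binary with these two words, and identify $(x,y)$ with this text.

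Then $p$ is a source with $M^{O(1)}$ states. It stores $I$, $x_I$, its position and the symbol being written. By Theorem 1(i), $p=d_{\mathrm{dec}}$ for a fixed-price model $d$ with window $O(\log M)$. Given $W$, we may therefore take $M=2^{\Omega(W)}$. It remains to prove the inequality for every model $d'$ with at most $T/2$ bits of memory.

### D.3 The lower bound

Write $q=d'_{\mathrm{dec}}$. Given a possible tokenization of $(x,y)$, take its longest prefix that stays within $x$. The *type* $\kappa$ of the tokenization consists of the continuation law after this prefix and the fewer than $L$ characters of $x$ left over. There are $O(2^{T/2})$ types.

The total probability of the tokenizations of $(x,y)$ of type $\kappa$ factors as $a_\kappa(x)b_\kappa(y)$. Here $a_\kappa(x)$ is the total probability of the corresponding prefixes. The factor $b_\kappa(y)$ is the probability that the continuation spells the leftover characters followed by $y$, with a first token longer than the leftover.

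Call $(\kappa,x,y)$ a *hit* if

$$
t\le K(x,y)\le z^*\qquad\text{and}\qquad p(x,y)/D^2\le a_\kappa(x)b_\kappa(y)\le D\,p(x,y).
$$

Let $H$ be the sum of $a_\kappa(x)b_\kappa(y)$ over all hits.

**Reduction to hits.** Let $E$ be the set of texts with $t\le K\le z^*$ and $p/D\le q\le Dp$. Then

$$
1-\mathrm{TV}(p,q)=\sum\min\{p,q\}\le q(E)+1/\lambda+2/D.
$$

For $S\sim d'$, let $\beta=d'(S)/q(\mathrm{dec}(S))$. Since $\mathrm{mult}(d')=\mathbb E[1-\beta]$, we have $P(\beta<1/D)\le\mathrm{mult}(d')+1/D$. If $\mathrm{dec}(S)\in E$ and $\beta\ge1/D$, then the type and text of $S$ form a hit. Therefore

$$
1-\mathrm{TV}(p,q)-\mathrm{mult}(d')\le H+1/\lambda+3/D.\tag{2}
$$

**Hits have little weight.** For each type that has a hit, rescale the two factors so that $\max a_\kappa=1$. Then $b_\kappa\le1$, and at a hit both factors are at least $\mu f_{\min}/D^2$.

Group the values of each factor in this range into $O(m\log M)$ dyadic classes. Over all types, the hits are then covered by $O(2^{T/2}m^2\log^2M)$ rectangles, whose total weight is at most one. On each rectangle, the weights $a_\kappa(x)b_\kappa(y)$ lie in an interval $(w/4,w]$.

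A hit with $K=z$ in such a rectangle forces

$$
\mu f(z)/D^2\le w<4D\mu f(z).
$$

Since consecutive values of $f$ differ by a factor greater than $4D^3$, all hits in a rectangle have the same value of $K$. For a rectangle that contains a hit, there are two cases.

- If one side has density below $2^{-T}$, the rectangle has weight at most $4Df_{\max}2^{-T}$. All such rectangles together have weight $o(1)$.
- Otherwise, Lemma 8 shows that at most a fraction $8/\sqrt\lambda$ of its entries are hits. They carry at most a fraction $32/\sqrt\lambda$ of its weight.

Hence $H\le32/\sqrt\lambda+o(1)$. By the choice of $\lambda$ and $D$, the right side of (2) is less than $\varepsilon$ for large $M$. ∎
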